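\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BD}{{\mathbb D}}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\fA}{{\mathfrak A}}
\newcommand{\fN}{{\mathfrak N}}
\newcommand{\fW}{{\mathfrak W}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bp}{{\mathbf p}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\la}{\lambda}
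\newcommand{\ve}{\varepsilon}
\newcommand{\ov}[1]{{\overline{#1}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vN}[1]{\textup{(vN$_{#1}$)}}
\newcommand{\PRO}{\mathcal{PRO}}
\newcommand{\cic}{\textsf{cic}}

\begin{document}

\title[Convex invertible cones and von Neumann's inequality]{Convex invertible cones and von Neumann's inequality:\\ The number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The positive real odd functions of one variable are generated from the coordinate function by sums, positive multiples and inverses. This fact underlies the approach of Cohen and Lewkowicz to Nevanlinna-Pick interpolation. We show that in several variables no family of positive real operations with a bounded number of arguments can take over this role. For each $d\geq2$ we give an explicit positive real odd function of $d+1$ variables that is not a locally uniform limit of superpositions of positive real functions of $d$ variables. It follows that the analogue of the Cohen-Lewkowicz conjecture fails for three diagonal matrices. It also follows that, for unital complex Banach algebras and $d\geq 2$, von Neumann's inequality in $d$ noncommuting variables does not imply the inequality in $d+1$ variables. If one may pass to an equivalent norm, we prove for $d\geq 2$ that the implication holds if and only if $d\geq4$. Finally, we exhibit an algebra of analytic functions that for each $d$ has an equivalent norm satisfying the $d$-variable inequality, but that is not isomorphic to an algebra of Hilbert space operators.
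\end{abstract}

\maketitle

\section{Introduction}

By Foster's reactance theorem \cite{F24}, the impedance of any one-port built from inductors and capacitors can be reproduced with series and parallel connections alone. Cohen and Lewkowicz \cite{CL07,CL09} put this in algebraic form: the class $\PRO$ of positive real odd rational functions is the convex invertible cone generated by the function $z$. On this basis they conjectured that, for a real Lyapunov regular matrix $A$, the matrices $f(A)$ with $f\in\PRO$ are those matrices in the bicommutant of $A$ that inherit all Lyapunov solutions of $A$. Ter Horst and van der Merwe \cite{tHvdM22} proved this under a rank condition. The rank condition was removed in \cite{tHvdMVW26}, where the interpolation problem is also taken up in several noncommuting variables.

The several variable theory works with state space realizations, which act on all variables at once. This raises the question whether the point of view of Cohen and Lewkowicz survives. Can positive real functions of many variables still be assembled, at least approximately, from operations that take only a few arguments? And can the resulting matrices still be recognized from Lyapunov inequalities?

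\medskip
\noindent{\em Superpositions.}
The first question is a version of Hilbert's thirteenth problem. For analytic functions, a classical count of Taylor coefficients shows that exact representations by finite superpositions of functions of fewer variables do not exist in general; see \cite{Vi04}. Such a count says nothing about limits, since all polynomials are built from sums and products. In our problem limits are allowed, but every function that is used has to be positive real. We show that with this constraint each additional variable produces new functions.

\medskip
\noindent{\em Von Neumann's inequality in Banach algebras.}
After a Cayley transform the question becomes one about unit balls of Banach algebras. The unital algebras of Hilbert space operators are characterized by the validity of von Neumann's inequality \cite{vN51} for polynomials in arbitrarily many noncommuting variables. This goes back to Bernard and Dixon, cf.\ \cite{D76}. The commutative prototype is Craw's lemma \cite{Da73}; see also \cite{CLW92} for the relation with Pick interpolation. Whether one variable already suffices is recorded as an open question in \cite[Section 3]{BCK18}. Dixon \cite{D95} found a counterexample for polynomials without constant term, and the answer is positive for two-dimensional commutative algebras \cite{NY01}.

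We determine how the inequalities in $d\geq2$ variables are related to each other. For a fixed norm they are all different. Up to a change of norm there are exactly three levels: two variables, three variables, and four or more. None of these levels forces the algebra to be isomorphic to an operator algebra. So the question above has a negative answer with any fixed number of variables in place of one.

\medskip
\noindent{\em Summary of the paper.}
Section \ref{S:Setting} contains the definitions and Section \ref{S:Main} the main results. In Section \ref{S:Super} we translate superpositions into martingales and prove the results on positive real functions. Section \ref{S:Four} shows that four variables suffice after a change of norm. The examples that separate the three levels from each other and from the operator algebras are given in Section \ref{S:Examples}.

\section{Cones, superpositions and von Neumann's inequality}\label{S:Setting}

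We write $\BD$ for the open unit disc and $\BC_+$ for the open right half-plane. For $\la\in\BD$ put $m_\la(x)=(\la+x)(1+\ov{\la}x)^{-1}$. Banach algebras are complex and unital, and an {\em algebra norm} is a submultiplicative norm with $\|1\|=1$.

\medskip
\noindent{\em Convex invertible cones.}
A convex invertible cone, or \cic, is a convex cone in an algebra that contains the inverses of its invertible elements. Let $\cC(A_1,\ldots,A_n)$ be the \cic\ generated by square matrices $A_1,\ldots,A_n$, and let $\ov{\cH}(A)$ be the set of Hermitian $H$ with $HA+A^*H\geq0$. Every $B\in\cC(A_1,\ldots,A_n)$ lies in the unital algebra generated by the $A_j$ and satisfies
\begin{equation}\label{Lyap}
\ov{\cH}(A_1)\cap\cdots\cap\ov{\cH}(A_n)\subset\ov{\cH}(B).
\end{equation}
The conjecture of Cohen and Lewkowicz is the converse, for $n=1$ and real matrices with $A_1$ Lyapunov regular.

\medskip
\noindent{\em Superpositions.}
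We call any holomorphic function $\BC_+^d\to\BC_+$ {\em positive real}. We do not ask for rationality or for real coefficients, which only strengthens our negative results. The {\em $d$-superpositions} on $\BC_+^n$ form the smallest class of functions that contains the coordinate functions and that contains $G(F_1,\ldots,F_d)$ whenever it contains $F_1,\ldots,F_d$ and $G$ is positive real. Thus there is no bound on the number of steps. The \cic\ generated by the coordinate functions consists, apart from $0$, of $2$-superpositions. Under the Cayley transform $x=(z-1)/(z+1)$, applied to the variables and to the values, $d$-superpositions correspond to the functions on $\BD^n$ built in the same way from holomorphic maps $\BD^d\to\BD$. We use the same name for these.

\medskip
\noindent{\em Von Neumann's inequality in $d$ variables.}
For a polynomial $p$ in $d$ noncommuting variables let $\|p\|_u$ be the supremum of $\|p(T_1,\ldots,T_d)\|$ over all tuples of Hilbert space contractions. A Banach algebra satisfies \vN{d} if
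\[
\|p(a_1,\ldots,a_d)\|\leq\|p\|_u\quad\mbox{for all such $p$ and all $a_j$ with $\|a_j\|\leq1$.}
\]
Here \vN{1} is the usual von Neumann inequality. For commutative algebras \vN{2} is And\^o's inequality \cite{A63}. We write $\cV_d$ for the class of Banach algebras that have an equivalent algebra norm satisfying \vN{d}. Then $\cV_{d+1}\subset\cV_d$. Each $\cV_d$ contains all algebras isomorphic to an {\em operator algebra}, that is, to a closed algebra of Hilbert space operators.

\medskip
\noindent{\em The noncommutative Schur class.}
Let $\cS_d$ be the set of power series $f=\sum_{k\geq1}f_k$ in $d$ noncommuting variables, with $f_k$ homogeneous of degree $k$, such that $\sum_k f_k(T)$ converges in norm to a contraction for every tuple $T$ of strict Hilbert space contractions. Note that the constant term is zero. By the realization theorem of Ball, Groenewald and Malakorn \cite{BGM06}, for each $f\in\cS_d$ there are a Hilbert space, orthogonal projections $P_1,\ldots,P_d$ on it with sum $I$, vectors $\beta,\gamma$ and an operator $D$ such that
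\begin{equation}\label{real}
f(z)=\gamma^*Z(I-DZ)^{-1}\beta,\qquad Z=\sum_{j=1}^d z_jP_j,\qquad
\left\|\begin{bmatrix}0&\gamma^*\\ \beta&D\end{bmatrix}\right\|\leq1 .
\end{equation}
In particular all coefficients of $f$ have modulus at most $1$. So $f(x_1,\ldots,x_d)$ converges absolutely in any Banach algebra when $\|x_j\|\leq1/(2d)$ for all $j$.

\section{Main results}\label{S:Main}

Our first result gives the functions that cannot be assembled from fewer variables.

\begin{theorem}\label{T:Super}
Let $d\geq2$ and $n=d+1$, and let $h_1,\ldots,h_n$ be distinct nonzero real numbers with sum zero. Then
\begin{equation}\label{Fh}
F_h(z)=\frac1n\Big(\sum_j z_j-\frac{(\sum_j h_jz_j)^2}{\sum_j h_j^2z_j}\Big)
=\frac{\sum_{i<j}(h_i-h_j)^2z_iz_j}{n\sum_j h_j^2z_j}
\end{equation}
is a positive real odd function that is not a locally uniform limit on $\BC_+^n$ of $d$-superpositions.
\end{theorem}

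For instance, $(z_1z_2+16z_1z_3+25z_2z_3)/(3z_1+12z_2+27z_3)$ is not a limit of series-parallel impedances, even if arbitrary positive real functions of two variables may be used as further connections.

\begin{corollary}\label{C:Finite}
For each $d\geq2$ there is an integer $N$ for which the following hold.
\begin{itemize}
\item[(a)] There are positive definite diagonal $N\times N$ matrices $A_1,\ldots,A_{d+1},B$ such that $B$ lies in the algebra generated by the $A_j$ and satisfies \eqref{Lyap}, but $B$ is not a limit of matrices $G(A_1,\ldots,A_{d+1})$ with $G$ a $d$-superposition. In particular, $B$ is not in the closure of $\cC(A_1,\ldots,A_{d+1})$.
\item[(b)] The algebra $\BC^N$ with coordinatewise product has an algebra norm that satisfies \vN{d}, even with $\sup_{\BD^d}|p|$ in place of $\|p\|_u$, but does not satisfy \vN{d+1}.
\end{itemize}
\end{corollary}

The situation changes when the norm may be replaced by an equivalent one.

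\begin{theorem}\label{T:Four}
For a unital complex Banach algebra $\fA$ the following statements are equivalent.
\begin{itemize}
\item[(i)] $\fA\in\cV_4$.
\item[(ii)] There are an equivalent Banach space norm on $\fA$, with closed unit ball $U$, and a number $c>0$ such that for all $x,x',x'',y\in U$ and $0\leq a,b\leq\frac14$ we have
\begin{equation}\label{R}
(1-a-b)x+ax'+bx''+c\sqrt{ab}\,(x'-x)\,y\,(x''-x)\in U.
\end{equation}
\item[(iii)] $\fA\in\cV_d$ for every $d$.
\end{itemize}
\end{theorem}

The norm in (iii) depends on $d$. The next result shows that this cannot be avoided, and that the number four is optimal.

\begin{theorem}\label{T:Examples}
\begin{itemize}
\item[(a)] There is a commutative Banach algebra in $\cV_2$ that is not in $\cV_3$.
\item[(b)] There is a Banach algebra in $\cV_3$ that is not in $\cV_4$.
\item[(c)] The algebra $\fW$ of analytic functions $\sum_k a_kz^k$ on $\BD$ with $\sum_k|a_k|^{8/7}(1+k)^{2/7}<\infty$ belongs to $\cV_d$ for every $d$, but is not isomorphic to an operator algebra.
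\end{itemize}
\end{theorem}

Together the two theorems give
\[
\cV_2\supsetneq\cV_3\supsetneq\cV_4=\cV_5=\cdots\supsetneq\{\mbox{algebras isomorphic to an operator algebra}\}.
\]
Theorem \ref{T:Super} and Corollary \ref{C:Finite} are proved in Section \ref{S:Super}, Theorem \ref{T:Four} in Section \ref{S:Four} and Theorem \ref{T:Examples} in Section \ref{S:Examples}.

\section{Superpositions and martingales}\label{S:Super}

Fix $d$, $n$ and $h=(h_1,\ldots,h_n)$ as in Theorem \ref{T:Super}. Scaling $h$ does not change $F_h$, so we assume $\sum_jh_j^2=n$. We begin with the Lyapunov property of $F_h$.

\begin{lemma}\label{L:Lyap}
Let $A_1,\ldots,A_n$ be Hilbert space operators such that $\sum_jh_j^2A_j$ is invertible. Put
\[
R=\Big(\sum_jh_j^2A_j\Big)^{-1}\sum_jh_jA_j,\qquad U_j=I-h_jR,\qquad F_h(A)=\frac1n\sum_jA_jU_j.
\]
Then for every $H=H^*$ we have
\[
HF_h(A)+F_h(A)^*H=\frac1n\sum_jU_j^*(HA_j+A_j^*H)U_j.
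\]
\end{lemma}

\begin{proof}[\bf Proof]
Since $\sum_jh_jA_jU_j=0$, we have $\sum_jU_j^*HA_jU_j=H\sum_jA_jU_j$. Now add the adjoint.
\end{proof}

For scalars this definition agrees with \eqref{Fh}. As $\sum_jU_j=n$, the lemma shows that $F_h$ is positive real. It is odd because it is homogeneous of degree one. Let $f_h:\BD^n\to\BD$ be its Cayley transform, and write $\bar x=\frac1n\sum_jx_j$ and $v(x)=\frac1n\sum_jx_j^2-\bar x^2$. Substituting $z_j=1+2x_j+2x_j^2+\cdots$ in \eqref{Fh} gives
\begin{equation}\label{jet}
f_h(x)=\bar x+Q_*(x)+O(|x|^3),\qquad Q_*(x)=v(x)-2\Big(\frac1n\sum_jh_jx_j\Big)^2.
\end{equation}
We will show that already these terms of order at most two cannot be approximated. The next lemma bounds the quadratic part of a single step of a superposition.

\begin{lemma}\label{L:Schwarz}
Let $g:\BD^d\to\BD$ be holomorphic, $g(\xi)=\sum_i\alpha_i\xi_i+q(\xi)+O(|\xi|^3)$, with $\alpha_i\geq0$ and $q$ a quadratic form. Then $\eta=1-\sum_i\alpha_i\geq0$. Moreover, with
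\[
\Theta(\xi)=\sum_{i<j}\alpha_i\alpha_j|\xi_i-\xi_j|^2+2\eta|\xi|^2,
\]
the symmetric bilinear form associated with $q$ satisfies $|q(\xi,\xi')|\leq\Theta(\xi)^{1/2}\Theta(\xi')^{1/2}$ on $\BC^d$.
\end{lemma}

\begin{proof}[\bf Proof]
The Schwarz lemma on the diagonal gives $\eta\geq0$. For $\xi\in\BD^d$ and $|\omega|=1$ apply the Schwarz-Pick inequality at $0$ to $\zeta\mapsto\zeta^{-1}g(\zeta m_{\xi_1}(\omega\zeta),\ldots,\zeta m_{\xi_d}(\omega\zeta))$. For a suitable $\omega$ this gives
\[
|q(\xi)|+\sum_i\alpha_i(1-|\xi_i|^2)\leq1-\Big|\sum_i\alpha_i\xi_i\Big|^2,
\]
that is, $|q(\xi)|\leq\sum_{i<j}\alpha_i\alpha_j|\xi_i-\xi_j|^2+\eta+\eta\sum_i\alpha_i|\xi_i|^2$. Letting $\max_i|\xi_i|$ tend to $1$ and using homogeneity, we get $|q|\leq\Theta$ on $\BC^d$. Polarization and the parallelogram law give $|q(\xi,\xi')|\leq\frac12(\Theta(\xi)+\Theta(\xi'))$, and rescaling $\xi$ and $\xi'$ finishes the proof.
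\end{proof}

Let $\Sigma\subset\BR^n$ be the simplex of probability vectors, with vertices $\be_1,\ldots,\be_n$, and let $\one=(1,\ldots,1)$. Let $M$ be the diagonal matrix with entries $h_j$ and $P$ the orthogonal projection of $\BR^n$ onto $h^\perp$. Define
\[
\Phi(\pi)=P(M-\ip{\pi,h}I)\pi,\qquad\pi\in\Sigma.
\]
Then $\Phi(\be_j)=0$ for all $j$. The zeros of $\Phi$ lie on a rational normal curve, so that none of them is a nontrivial average of $d$ others. We need a stable form of this fact. It is the only place where we use that $d<n$.

\begin{lemma}\label{L:Step}
There are $\theta,C>0$ with the following property. Let $\pi=\sum_{i=0}^dt_i\pi_i$ be a convex combination of points of $\Sigma$ with $|\Phi(\pi)|\leq\theta$. Put $y_i=\pi_i-\pi$ and $\Gamma=P\sum_it_i\ip{y_i,h}y_i$. Then
\begin{equation}\label{step}
\sum_it_i|y_i|^2\leq C\Big(t_0+|\Gamma|+\sum_it_i|\Phi(\pi_i)-\Phi(\pi)|^2\Big).
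\end{equation}
\end{lemma}

\begin{proof}[\bf Proof]
Suppose not. Then there is a sequence of such combinations with $V=\sum_it_i|y_i|^2>0$, with $\Phi(\pi)\to0$, and such that the expression in parentheses, divided by $V$, tends to $0$. Passing to a subsequence, we may assume that $t_i$, $\pi_i$ and $w_i=(t_i/V)^{1/2}y_i$ converge. We use the same letters for the limits.

Since $|y_i|^2\leq2$ and $t_0/V\to0$, in the limit $t_0=0$ and $w_0=0$. Furthermore $\sum_i|w_i|^2=1$, each $w_i$ is orthogonal to $\one$, and $\sum_{i\geq1}\sqrt{t_i}\,w_i=0$ with $\sum_{i\geq1}t_i=1$. Hence
\[
W=\operatorname{span}\{\pi,w_1,\ldots,w_d\}
\]
has dimension at most $d$. Put $s=\ip{\pi,h}$ and $s_i=\ip{\pi_i,h}$. Along the sequence we have
\[
\Phi(\pi_i)-\Phi(\pi)=P\big((M-s_iI)y_i-\ip{y_i,h}\pi\big).
\]
Multiplying by $(t_i/V)^{1/2}$ and using also $\Phi(\pi)\to0$ and $\Gamma/V\to0$, we find in the limit
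\begin{equation}\label{limits}
(M-s_iI)w_i-\ip{w_i,h}\pi\in\BR h,\qquad(M-sI)\pi\in\BR h,\qquad\sum_i\ip{w_i,h}w_i\in\BR h.
\end{equation}

Assume first that $\ip{w_i,h}\neq0$ for some $i$. Then the last vector in \eqref{limits} is nonzero, as its inner product with $h$ is positive. So $h\in W$, and by the first two relations $W$ is invariant under $M$. But $h$ is cyclic for $M$, since the $h_j$ are distinct and nonzero. Thus $W=\BR^n$, which is impossible.

Hence $\ip{w_i,h}=0$ for all $i$. Choose $i$ with $w_i\neq0$. Along the sequence $t_i/V$ stays away from $0$, so that $\Phi(\pi_i)-\Phi(\pi)\to0$, and in the limit $\Phi(\pi_i)=0$. Therefore both $w_i$ and $\pi_i$ lie in $\{x:(M-s_iI)x\in\BR h\}$. This space is one-dimensional: it is spanned by $\be_j$ if $s_i=h_j$ for some $j$, and by $(M-s_iI)^{-1}h$ otherwise. This contradicts $w_i\neq0$, $\ip{w_i,\one}=0$ and $\ip{\pi_i,\one}=1$.
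\end{proof}

Call a $d$-superposition on $\BD^n$ {\em normalized} if all maps $\BD^d\to\BD$ used to build it send $0$ to $0$. The following argument is in the spirit of the bi-martingales of Aumann and Hart \cite{AH86} and of the distinction between laminates and polyconvex measures in the calculus of variations, cf.\ \cite{S92}.

\begin{proposition}\label{P:Jets}
There is no sequence of normalized $d$-superpositions whose linear parts converge to $\bar x$ and whose quadratic parts converge to $Q_*(x)$.
\end{proposition}

\begin{proof}[\bf Proof]
Assume that there is such a sequence. We suppress its index, and all limits are taken along it. The proof consists of three steps.

\smallskip
\noindent{\bf Step 1.} We attach a martingale to each superposition. A normalized superposition is described by a finite rooted tree. Each inner vertex has $d$ children and carries a map $g:\BD^d\to\BD$ with $g(0)=0$, and each leaf carries a coordinate function. Working down from the root, we move unimodular factors from the arguments of each $g$ to its children. After this, each $g$ is as in Lemma \ref{L:Schwarz}, and each leaf carries a function $\zeta x_j$ with $|\zeta|=1$. Give every inner vertex an extra child, with number $0$, which is a leaf with $\zeta=0$ and $j=1$.

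Consider the random walk that starts at the root, moves from an inner vertex to child $i\geq1$ with probability $\alpha_i$ and to child $0$ with probability $\eta$, and stays at the leaf it reaches. Let $m$ be the height of the tree and $(\zeta,\iota)$ the label of the final leaf. Write $\BE_k$ and $\Var_k$ for expectation and variance given the first $k$ steps. Let $q_k,\eta_k,\Theta_k$ be the data from Lemma \ref{L:Schwarz} at the vertex occupied at time $k-1$, or zero if this vertex is a leaf.

To each vertex we attach the linear part $L$ of the function computed there, and the law $\pi\in\Sigma$ of $\iota$ for the walk started there. By the chain rule, their values at time $k$ are the martingales
\[
L_k(x)=\BE_k[\zeta x_\iota],\qquad\pi_k=\BE_k[\be_\iota].
\]
For $x\in\BR^n$ let $\ell_k(x)\in\BC^d$ and $\rho_k(x)\in\BR^d$ list the values of $L(x)$ and of $\ip{\pi,x}$ at the children $1,\ldots,d$ of the vertex occupied at time $k-1$. Again by the chain rule, the quadratic part of the superposition is
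\begin{equation}\label{Qsum}
Q(x)=\BE\sum_kq_k(\ell_k(x)).
\end{equation}
Put $\ve=\BE(1-\re\zeta)=1-\re L_0(\one)$. Then $\ve\to0$, and
\[
\BE\sum_k\eta_k=\BP(\zeta=0)\leq\ve,\qquad\BE|1-\zeta|^2\leq2\ve.
\]
In particular $\pi_0\to\one/n$.

\smallskip
\noindent{\bf Step 2.} Put $y_k=\pi_k-\pi_{k-1}$ and $\Gamma_k=P\,\BE_{k-1}[\ip{y_k,h}y_k]$. We show that
\begin{equation}\label{Gamma}
\kappa:=\BE\sum_k|\Gamma_k|\to0.
\end{equation}
For $x\in\BR^n$ let $C_k(x)=\Var_{k-1}\ip{\pi_k,x}$. The variance of a random variable that takes the values $\xi_i$ with probabilities $t_i$ equals $\sum_{i<j}t_it_j|\xi_i-\xi_j|^2$. Hence
\begin{align*}
\Theta_k(\rho_k(x))&\leq C_k(x)+2d\eta_k|x|^2,\\
\Theta_k(\ell_k(x)-\rho_k(x))&\leq\Var_{k-1}\big(L_k(x)-\ip{\pi_k,x}\big)+8d\eta_k|x|^2.
\end{align*}
We have $\BE\sum_kC_k(x)=\Var(x_\iota)\to v(x)$. The expected sum over $k$ of the second right hand side is at most $(2+8d)\ve|x|^2$. So by Lemma \ref{L:Schwarz}, \eqref{Qsum} and the Cauchy-Schwarz inequality, the real quadratic forms $B_k(x)=\re q_k(\rho_k(x))$ satisfy
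\[
\BE\sum_kB_k(x)\to Q_*(x).
\]
By Lemma \ref{L:Schwarz} the forms $C_k^\pm(x)=C_k(x)+2d\eta_k|x|^2\pm B_k(x)$ are positive semidefinite, and
\[
\BE\sum_kC_k^\pm(x)\to v(x)\pm Q_*(x).
\]
Now $v(h)+Q_*(h)=0$, while $v(x)-Q_*(x)=0$ for $x\perp h$. For such $x$ the Cauchy-Schwarz inequality therefore gives $\BE\sum_k|C_k^\pm(h,x)|\to0$ for both signs. Since
\[
C_k^+(h,x)+C_k^-(h,x)=2C_k(h,x)=2\ip{\Gamma_k,x},
\]
we obtain \eqref{Gamma} by letting $x$ run through a basis of $h^\perp$.

\smallskip
\noindent{\bf Step 3.} We show that $\pi_k$ cannot reach the vertices of $\Sigma$. Put $\Phi_k=\Phi(\pi_k)$. Then $\BE_{k-1}\Phi_k-\Phi_{k-1}=-\Gamma_k$ and $\Phi_m=0$. Hence $|\Phi_k|\leq\BE_k\sum_l|\Gamma_l|$, and by Doob's maximal inequality
\begin{equation}\label{Doob}
\BP\big(\max_k|\Phi_k|>\theta\big)\leq\kappa/\theta,
\end{equation}
with $\theta$ as in Lemma \ref{L:Step}. Expanding $|\Phi_m|^2-|\Phi_0|^2$ as a telescoping sum, we also get
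\[
\BE\sum_k|\Phi_k-\Phi_{k-1}|^2=-|\Phi_0|^2+2\,\BE\sum_k\ip{\Phi_{k-1},\Gamma_k}\leq2\kappa\max_\Sigma|\Phi|.
\]
Let $\tau$ be the first $k$ with $|\Phi_k|>\theta$, and $\tau=m$ if there is none. Lemma \ref{L:Step} applies to each step $k\leq\tau$ made from an inner vertex, with $t_0=\eta_k$. Therefore
\[
\BE|\pi_\tau-\pi_0|^2=\BE\sum_{k\leq\tau}\BE_{k-1}|y_k|^2\leq C\big(\ve+\kappa+2\kappa\max_\Sigma|\Phi|\big)\to0.
\]
However, by \eqref{Doob}, $\pi_\tau$ is a vertex of $\Sigma$ with probability tending to $1$, while $\pi_0\to\one/n$. This is a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Super}]
Every $d$-superposition on $\BD^n$ has the form $m_\la\circ g$ with $g$ normalized. This follows by induction: one replaces $G(m_{\la_1}(\cdot),\ldots,m_{\la_d}(\cdot))$ by its composition with $m_{-\la}$, where $\la=G(\la_1,\ldots,\la_d)$. If a sequence $m_\la\circ g$ converges to $f_h$ locally uniformly, then $\la\to f_h(0)=0$, and so $g\to f_h$ locally uniformly as well. By \eqref{jet} this contradicts Proposition \ref{P:Jets}.
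\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C:Finite}]
Let $z^1,z^2,\ldots$ be distinct points that are dense in $(0,\infty)^n$. Suppose that for every $N$ some $d$-superposition is within $1/N$ of $F_h$ at $z^1,\ldots,z^N$. By Montel's theorem, applied to the Cayley transforms, and the identity theorem, a subsequence would converge to $F_h$ locally uniformly. So there is an $N$ for which $(F_h(z^k))_{k=1}^N$ is not a limit of vectors $(G(z^k))_{k=1}^N$ with $G$ a $d$-superposition.

(a) Let $A_j$ be the diagonal matrix with entries $z_j^1,\ldots,z_j^N$ and let $B=F_h(A)$. The $A_j$ generate all diagonal matrices, and \eqref{Lyap} follows from Lemma \ref{L:Lyap}. The remaining claims hold by the choice of $N$.

(b) Let $x^k\in\BD^n$ be the Cayley transform of $z^k$. Let $\cB\subset\BC^N$ be the closure of the set of vectors $(g(x^k))_k$ with $g$ a $d$-superposition on $\BD^n$. Then $p(\cB^d)\subset\cB$ for every polynomial with $\sup_{\BD^d}|p|\leq1$. Since $d\geq2$, the compact set $\cB$ is absolutely convex, is closed under products and contains $1$. It contains the vectors $a_j=(x_j^k)_k$, which generate $\BC^N$ as a unital algebra, so it spans $\BC^N$. Hence $\cB$ is the unit ball of an algebra norm, and this norm satisfies the asserted inequality in $d$ variables.

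By Lemma \ref{L:Lyap} with $H=I$, the Cayley transform of $F_h(A)$ defines an element $f=\sum_lf_l$ of $\cS_n$ that agrees with $f_h$ at scalar points. Cauchy's estimate gives $\|f_l\|_u\leq1$. So for $r<1$ the partial sums of $\sum_lr^lf_l$ have $\|\cdot\|_u$-norm at most $1+o(1)$. If the norm satisfied \vN{n}, we would get $(f_h(rx^k))_k\in\cB$ for all $r<1$, and hence $(f_h(x^k))_k\in\cB$. This contradicts the choice of $N$.
\end{proof}

\section{Four variables suffice after a change of norm}\label{S:Four}

The first lemma reduces the construction of a norm to a problem near the origin.

\begin{lemma}\label{L:Renorm}
Let $d\geq2$ and let $K$ be a subset of the closed ball of radius $1/(2d)$ in a Banach algebra $\fA$. Assume that $K+\BD1$ is a neighborhood of $0$, and that $f(K^d)\subset K$ for all $f\in\cS_d$. Then $\fA\in\cV_d$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $\cB$ be the closure of the bounded set $\{m_\la(x):\la\in\BD,\ x\in K\}$. Take a polynomial $p$ with $\|p\|_u<1$ and $\la_1,\ldots,\la_d\in\BD$, and put $\nu=p(\la_1,\ldots,\la_d)$. The maps $m_\la$ preserve Hilbert space contractions, so the power series
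\[
g(z)=m_{-\nu}\big(p(m_{\la_1}(z_1),\ldots,m_{\la_d}(z_d))\big)
\]
belongs to $\cS_d$. In the formal identity $p(m_{\la_1}(z_1),\ldots,m_{\la_d}(z_d))(1+\ov{\nu}g(z))=\nu+g(z)$ all series converge absolutely on $K^d$. Hence for $x\in K^d$ we have
\[
p(m_{\la_1}(x_1),\ldots,m_{\la_d}(x_d))=m_\nu(g(x))\in\cB.
\]
By continuity $p(\cB^d)\subset\cB$ whenever $\|p\|_u\leq1$. In particular $\cB$ is absolutely convex, is closed under products and contains $1$. It contains $K$, hence also $\frac12(K+\BD1)$. So $\cB$ is the unit ball of an equivalent algebra norm, and this norm satisfies \vN{d}.
\end{proof}

We will apply this to sets $K$ that are invariant under multiplication by unimodular scalars. We may then permute the variables and multiply them by unimodular scalars. So it is enough to consider $f\in\cS_d$ whose linear part $\sum_j\alpha_jz_j$ satisfies $\alpha_1\geq\alpha_j\geq0$ for all $j$. For such $f$ put $\eta=1-\sum_j\alpha_j\geq0$ and
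\[
t_j=\alpha_j+\frac{\eta}{2d},\qquad t_{-j}=\frac{\eta}{2d},\qquad z_{-j}=-z_j\qquad(j=1,\ldots,d).
\]
These $2d$ weights add up to $1$, the linear part of $f$ equals $\sum_jt_jz_j$ (summed over all $2d$ indices), and
\begin{equation}\label{weights}
t_1\geq\frac1{2d},\qquad t_j\geq t_{-1}\ \mbox{ for all $j$}.
\end{equation}
Put $\delta_j=z_j-z_1$ and $J=\{-1,2,3,\ldots,d\}$.

\begin{lemma}\label{L:Expand}
With this notation,
\begin{equation}\label{expand}
f(z)=\sum_jt_jz_j+\sum_w\sum_{i,j\in J}\kappa_{ij}^w\sqrt{t_it_j}\;\delta_i\,w\,\delta_j,\qquad|\kappa_{ij}^w|\leq4d,
\end{equation}
where $w$ runs over all words in $z_1,\ldots,z_d$, including the empty word.
\end{lemma}

\begin{proof}[\bf Proof]
Take a realization \eqref{real}, so that $\alpha_j=\gamma^*P_j\beta$ and $\gamma^*\beta=1-\eta$. With $P_{-1}=-\frac12I$ we have $Z=\sum_{j\in J}\delta_jP_j$. The nonlinear part of $f$ is $\gamma^*Z(I-DZ)^{-1}DZ\beta$. So for $w=z_{l_1}\cdots z_{l_k}$ the coefficient of $\delta_iw\delta_j$ can be taken to be
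\begin{equation}\label{coef}
\gamma^*P_i\,DP_{l_1}D\cdots P_{l_k}D\,P_j\beta.
\end{equation}
Since $\|\beta\|,\|\gamma\|\leq1$, we have $\|\beta-\gamma\|^2\leq2\eta$. Hence for $j\geq2$
\[
\|P_j\beta\|^2+\|P_j\gamma\|^2=2\alpha_j+\|P_j(\beta-\gamma)\|^2\leq2\alpha_j+2\eta\leq4dt_j.
\]
Applying the contraction in \eqref{real} to $0\oplus\beta$ gives $\|D\beta\|^2\leq1-(1-\eta)^2\leq2\eta=4dt_{-1}$. In the same way $\|\gamma^*D\|^2\leq4dt_{-1}$. These estimates bound \eqref{coef} by $4d\sqrt{t_it_j}$, except when $i=j=-1$ and $w$ is empty. In that case \eqref{coef} equals $\frac14\gamma^*D\beta$. The Schwarz-Pick inequality for $\zeta^{-1}f(\zeta,\ldots,\zeta)=1-\eta+\gamma^*D\beta\,\zeta+\cdots$ gives $|\gamma^*D\beta|\leq2\eta$, as required.
\end{proof}

\begin{lemma}\label{L:Poly}
For $0\leq a,b\leq\frac14$ the polynomial
\[
p(z)=(1-a-b)z_1+az_2+bz_3+\tfrac14\sqrt{ab}\,(z_2-z_1)z_4(z_3-z_1)
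\]
satisfies $\|p\|_u\leq1$. The same holds with $z_4$ replaced by $1$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $T_1,\ldots,T_4$ be contractions, $T=(1-a-b)T_1+aT_2+bT_3$, and let $\xi,\xi'$ be unit vectors. Put $s=\|(T_3-T_1)\xi\|$ and $s'=\|(T_2-T_1)^*\xi'\|$. The variance identity and $1-a-b\geq\frac12$ give $\|T\xi\|^2\leq1-\frac12bs^2$ and $\|T^*\xi'\|^2\leq1-\frac12as'^2$. Therefore
\[
|\ip{T\xi,\xi'}|\leq1-\tfrac18(bs^2+as'^2)\leq1-\tfrac14\sqrt{ab}\,ss'.
\]
The last term of $p$ contributes at most $\frac14\sqrt{ab}\,ss'$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Four}]
The implication (iii) $\Rightarrow$ (i) is trivial, and (i) $\Rightarrow$ (ii) follows from Lemma \ref{L:Poly}, with $c=\frac14$. Assume (ii) and fix $d\geq2$. There is an $L\geq1$ such that every product of $k\geq0$ elements of $U$ lies in $L^{k+1}U$. Let $f$ be as in Lemma \ref{L:Expand} and let $x_1,\ldots,x_d\in U$. Write $\bar x=\sum_jt_jx_j$ and $\delta_j=x_j-x_1$.

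For $i,j\in J$ put $a=t_i/4$ and $b=t_j/4$. By \eqref{weights} we can write
\[
\bar x=\frac1{2d}\big((1-a-b)x_1+ax_i+bx_j\big)+\Big(1-\frac1{2d}\Big)\tilde x
\]
with $\tilde x$ a convex combination of the $x_k$, so that $\tilde x\in U$. Hence \eqref{R} gives
\begin{equation}\label{pieces}
\bar x+\frac c{8d}\sqrt{t_it_j}\;\delta_i\,y\,\delta_j\in U\qquad(y\in U).
\end{equation}
Choose $\ve>0$ so small that $\ve U$ lies in the ball of radius $1/(2d)$ and
\[
4d\cdot d^2\sum_{k\geq0}d^k(\ve L)^{k+1}\leq\frac c{8d}.
\]
By \eqref{expand},
\[
\ve^{-1}f(\ve x_1,\ldots,\ve x_d)=\bar x+\sum_w\sum_{i,j\in J}\ve^{|w|+1}\kappa_{ij}^w\sqrt{t_it_j}\;\delta_i\,w(x)\,\delta_j.
\]
There are $d^k$ words of length $k$. So by the choice of $\ve$ this is a countable convex combination of elements of the form \eqref{pieces}, and it lies in $U$. Lemma \ref{L:Renorm} with $K=\ve U$ now yields $\fA\in\cV_d$.
\end{proof}

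\begin{remark}
The last step resembles Bohr's theorem on power series, which is also behind Dixon's example \cite{D95}. Taking $c=\frac14$ and $L=1$, it shows that there is an $\ve>0$, depending only on $d$, with the following property. For every $f\in\cS_d$, the function $\ve^{-1}f(\ve z)$ is a limit of superpositions of polynomials $p$ in at most four variables with $\|p\|_u\leq1$. Thus the obstruction of Theorem \ref{T:Super} disappears after rescaling, provided four variables are available.
\end{remark}

\section{The proof of Theorem \ref{T:Examples}}\label{S:Examples}

The examples for (a) and (b) are unitizations of nilpotent algebras $\fN$ of functions on $[0,1]$. Their products are controlled by convex functions of Bellman type, cf.\ \cite{NT96}. The observation that a quadratic form can be controlled by a convex function without factoring through a Hilbert space is due to Kalton, Konyagin and Vesel\'y \cite{KKV08}.

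We first record an estimate that is used in both examples. Let $\psi$ be a smooth even convex function on a symmetric convex set. Let $\bp_1,\ldots,\bp_d$ be points of this set, put $\bp_{-j}=-\bp_j$, and let $t_j$ be the weights of Lemma \ref{L:Expand}. By \eqref{weights}, $\bar\bp=\sum_jt_j\bp_j$ is a convex combination of the points $\bp_j$ and of the midpoints $\frac12(\bp_1+\bp_j)$, $j\neq1$, in which the midpoints have weights $t_j/d$. Hence
\begin{equation}\label{gap}
\sum_jt_j\psi(\bp_j)-\psi(\bar\bp)\geq\frac1{2d}\sum_{j\neq1}t_j\int_0^1\min(s,1-s)\frac{d^2}{ds^2}\psi\big(\bp_1+s(\bp_j-\bp_1)\big)\,ds.
\end{equation}
Below, $c_0$ and $C$ denote positive absolute constants, and $C$ may change from line to line. If $e$ is a component of the elements $x_j$, then $\Delta_je=e_j-e_1$ and $\bar e=\sum_jt_je_j$. In both examples $\omega\in\fN$ is the element with last component $1$ and all other components $0$; its product with any element of $\fN$ is zero. Finally, $I_1,\ldots,I_N$ denote the consecutive subintervals of $[0,1]$ of length $1/N$.

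\begin{proof}[\bf Proof of (a)]
Let $\fN=L^\infty\oplus L^{3/2}\oplus\BC$ with the commutative product
\[
(e,y,\sigma)(e',y',\sigma')=\Big(0,0,\int_0^1(ey'+e'y)\Big),
\]
and let $\fA$ be its unitization. All products of three elements of $\fN$ vanish.

\smallskip
\noindent{\bf Step 1.} We show that $\fA\in\cV_2$. For $e,y\in\BC$ with $|e|\leq1$ put $[y]=(1+|y|^2)^{1/2}$ and
\[
\psi(e,y)=(16+|e|^2)[y]^{3/2}-16.
\]
The second derivative of $\psi$ in the direction $(\dot e,\dot y)$ is at least
\[
2[y]^{3/2}|\dot e|^2-6[y]^{1/2}|\dot e||\dot y|+12[y]^{-1/2}|\dot y|^2\geq[y]^{3/2}|\dot e|^2+3[y]^{-1/2}|\dot y|^2.
\]
Let $U$ be the set of $(e,y,\sigma)\in\fN$ with $\|e\|_\infty\leq1$ and $|\sigma|+\int\psi(e,y)\leq1$. It is a bounded neighborhood of $0$ in $\fN$, invariant under unimodular scalars.

Take $x_1,x_2\in U$ and $f$ as in Lemma \ref{L:Expand}, so that $J=\{-1,2\}$. We work pointwise on $[0,1]$. Put $M_j=\max([y_1],[y_j])$ and
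\[
G=\sum_{j\in J}t_j\big(M_j^{3/2}|\Delta_je|^2+M_j^{-1/2}|\Delta_jy|^2\big).
\]
On the segment from $y_1$ to $y_j$ we have $[y]\leq M_j$, and on a quarter of this segment we have $[y]\geq M_j/2$. So the left hand side of \eqref{gap} is at least $c_0G$.

We claim that
\begin{equation}\label{claimA}
\sqrt{t_it_j}\,|\Delta_ie|\,|\Delta_jy|\leq3G\qquad(i,j\in J).
\end{equation}
The left hand side is at most $M_i^{-3/4}M_j^{1/4}G$, which settles the case $M_j\leq3M_i$. Since $M_{-1}=[y_1]\leq M_2$, the only other case is $i=-1$, $j=2$ and $M_2>3[y_1]$. Then $|\Delta_2y|\geq\frac23M_2$, so that $|\Delta_2y|\leq\frac32M_2^{-1/2}|\Delta_2y|^2$. Now \eqref{claimA} follows from $t_{-1}\leq t_2$ and $|\Delta_{-1}e|\leq2$.

By \eqref{expand} and \eqref{claimA}, $\ve^{-1}f(\ve x_1,\ve x_2)=(\bar e,\bar y,\sigma)$ with $|\sigma-\bar\sigma|\leq C\ve\int G$. Hence
\[
|\sigma|+\int\psi(\bar e,\bar y)\leq\sum_jt_j\Big(|\sigma_j|+\int\psi(e_j,y_j)\Big)-(c_0-C\ve)\int G\leq1
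\]
for small $\ve$. So Lemma \ref{L:Renorm} applies to $K=\ve U$.

\smallskip
\noindent{\bf Step 2.} Suppose that $U'$ is the unit ball of an equivalent algebra norm on $\fA$ that satisfies \vN{3}. By Lemma \ref{L:Poly}, \eqref{R} holds for $U'$ with $y=1$ and $c=\frac14$. Choose $r>0$ such that $U'$ contains all $(e,y,0)$ with $\|e\|_\infty\leq r$ and $\|y\|_{3/2}\leq r$. Let $N\geq4$ and put
\[
\xi_k=(r1_{I_k},0,0),\qquad\xi_k'=(0,\tfrac r2N^{2/3}1_{I_k},0),\qquad\mbox{so that}\quad\xi_k\xi_k'=\tfrac12r^2N^{-1/3}\omega.
\]
Let $\cE_k$ be the set of elements $(e,0,0)$ with $\|e\|_\infty\leq r$ and $e$ supported in $I_1\cup\cdots\cup I_k$. Define $\gamma_N=0$ and $\gamma_{k-1}=(1-\frac1N)\gamma_k+\frac1{16}r^2N^{-5/6}$. We show by backward induction on $k$ that
\[
\xi-\frac1N\sum_{l\leq k}\xi_l'+\gamma_k\omega\in U'\qquad(\xi\in\cE_k).
\]
This is clear for $k=N$. Assume that it holds for $k$, and let $\xi\in\cE_{k-1}$. Put
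\[
x=\xi-\tfrac14\xi_k-\frac1N\sum_{l\leq k}\xi_l'+\gamma_k\omega,\qquad x'=x+\xi_k,\qquad x''=x+\xi_k'-\gamma_k\omega.
\]
Then $x,x'\in U'$ by the induction hypothesis, and $x''\in U'$ by the choice of $r$. Now \eqref{R} with $a=\frac14$ and $b=\frac1N$ gives the claim for $k-1$. Thus $\gamma_0\omega\in U'$, where $\gamma_0\geq\frac1{32}r^2N^{1/6}$. As $N$ is arbitrary and $U'$ is bounded, this is impossible.
\end{proof}

\begin{proof}[\bf Proof of (b)]
For $e,e'\in\BC^2$ let $e\wedge e'$ be the determinant of the matrix with columns $e$ and $e'$. Let
\[
\fN=L^\infty(\BC^2)\oplus L^2\oplus L^2(\BC^2)\oplus L^2(\BC^2)\oplus\BC,
\]
with elements $x=(e,y,u,v,\sigma)$ and product
\[
xx'=\Big(0,0,y'e,ye',\int_0^1(u\wedge e'+e\wedge v')\Big).
\]
This product is associative, since
\begin{equation}\label{triple}
(xx')x''=x(x'x'')=\Big(\int_0^1y'\,e\wedge e''\Big)\omega.
\end{equation}
All products of four elements vanish. Let $\fA$ be the unitization of $\fN$.

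\smallskip
\noindent{\bf Step 1.} We show that $\fA\in\cV_3$. Write $\bv=(y,u,v)$, which takes values in $\BC^5$. For $|e|\leq1$ put
\[
\psi(e,\bv)=|e|^2+(9+|e|^2)|\bv|^2.
\]
The second derivative of $\psi$ in the direction $(\dot e,\dot\bv)$ is at least
\[
2|\dot e|^2+2|\bv|^2|\dot e|^2-8|\bv||\dot e||\dot\bv|+18|\dot\bv|^2\geq2|\dot e|^2+|\bv|^2|\dot e|^2+2|\dot\bv|^2.
\]
Let $U$ be the set of $x\in\fN$ with $\|e\|_\infty\leq1$ and $|\sigma|+\int\psi(e,\bv)\leq1$. Again this is a bounded neighborhood of $0$ in $\fN$, invariant under unimodular scalars.

Take $x_1,x_2,x_3\in U$ and $f$ as in Lemma \ref{L:Expand}, so that $J=\{-1,2,3\}$. Put, pointwise on $[0,1]$,
\[
a_j=\sqrt{t_j}\,|\Delta_je|,\qquad b_j=\sqrt{t_j}\,|\Delta_j\bv|,\qquad G=\sum_{j\neq1}\big(a_j^2+b_j^2+|\bv_1|^2a_j^2\big).
\]
On the segment from $\bv_1$ to $\bv_j$ we have $|\bv_1||\Delta_je|\leq|\bv||\Delta_je|+2|\Delta_j\bv|$. So the left hand side of \eqref{gap} is at least $c_0G$. Note also that $a_j\leq2$ and $|\bar\bv|\leq|\bv_1|+\sqrt G$.

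Let $0<\ve\leq1$. By \eqref{expand}, $\ve^{-1}f(\ve x_1,\ve x_2,\ve x_3)=(\bar e,\bv,\sigma)$ with $|\bv-\bar\bv|\leq C\ve\sum_{i,j\in J}a_ib_j$. Hence both $|\bar\bv||\bv-\bar\bv|$ and $|\bv-\bar\bv|^2$ are at most $C\ve G$, and therefore
\begin{equation}\label{psiB}
\psi(\bar e,\bv)\leq\psi(\bar e,\bar\bv)+C\ve G.
\end{equation}
The quadratic terms in \eqref{expand} contribute at most $C\ve\int G$ to $|\sigma-\bar\sigma|$. By \eqref{triple}, the cubic terms are bounded multiples of
\[
\ve^2\sqrt{t_it_j}\int_0^1y_k\,\Delta_ie\wedge\Delta_je\qquad(i,j\in J,\ k=1,2,3).
\]
These vanish for $i=j$. For $i\neq j$ we use $|y_k|\leq|\bv_1|+|\Delta_k\bv|$. We have $|\bv_1|a_ia_j\leq G$, which settles the case $k=1$. If $k\in\{2,3\}$, then one of $i,j$, say $i$, lies in $\{-1,k\}$, because $J$ has only three elements. So $t_i\leq t_k$ by \eqref{weights}, and
\[
|\Delta_k\bv|\,a_ia_j\leq2b_ka_j\leq2G.
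\]
Thus $|\sigma-\bar\sigma|\leq C\ve\int G$. Together with \eqref{psiB} and \eqref{gap} this gives $|\sigma|+\int\psi(\bar e,\bv)\leq1$ for small $\ve$, as in part (a). So Lemma \ref{L:Renorm} applies to $K=\ve U$.

\smallskip
\noindent{\bf Step 2.} Suppose that $\fA\in\cV_4$, and let $U'$ be the unit ball of an equivalent norm that satisfies \eqref{R}. Choose $r>0$ such that $U'$ contains all $(e,y,0,0,0)$ with $\|e\|_\infty\leq r$ and $\|y\|_2\leq r$. Let $\xi_k$ and $\xi_k'$ have $e$-components $(r1_{I_k},0)$ and $(0,r1_{I_k})$, and let $y_k$ have $y$-component $r\sqrt N\,1_{I_k}$. All their other components are zero. Then $y_k\in U'$, and $\xi_ky_k\xi_k'=r^3N^{-1/2}\omega$ by \eqref{triple}.

Let $\cE_k$ be the set of elements $(e,0,0,0,0)$ with $\|e\|_\infty\leq r$ and $e$ supported in $I_1\cup\cdots\cup I_k$. Put $\gamma_k=\frac c4(N-k)r^3N^{-1/2}$. We claim that $\cE_k+\gamma_k\omega\subset U'$. This is clear for $k=N$. If it holds for $k$ and $\xi\in\cE_{k-1}$, then
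\[
x=\xi-\tfrac14(\xi_k+\xi_k')+\gamma_k\omega,\qquad x'=x+\xi_k,\qquad x''=x+\xi_k'
\]
all lie in $\cE_k+\gamma_k\omega$. Now \eqref{R} with $a=b=\frac14$ and $y=y_k$ gives $\xi+\gamma_{k-1}\omega\in U'$. Hence $\frac c4r^3\sqrt N\,\omega\in U'$ for all $N$, which is impossible.
\end{proof}

\begin{proof}[\bf Proof of (c)]
Put $p=8/7$, so that the norm of $\sum_ka_kz^k\in\fW$ is the $\ell^p$-norm of $(a_k(1+k)^{1/4})_k$. H\"older's inequality with conjugate exponent $8$ gives $\sum_k|a_k|\leq C\|\sum_ka_kz^k\|$. Since $(1+i+j)^{1/4}\leq(1+i)^{1/4}+(1+j)^{1/4}$, Young's inequality gives $\|xx'\|\leq C\|x\|\|x'\|$. So $\fW$ is a Banach algebra in an equivalent norm.

We verify \eqref{R} for the unit ball $U$ of the given norm. For $1<p\leq2$ the space $\ell^p$ satisfies
\[
\Big\|\frac{x+x'}2\Big\|^2+(p-1)\Big\|\frac{x-x'}2\Big\|^2\leq\frac{\|x\|^2+\|x'\|^2}2,
\]
see \cite{BCL94}. Hence $\|\frac12(x+x')\|\leq1-\frac{p-1}8\|x-x'\|^2$ for $x,x'\in U$. Writing
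\[
(1-a-b)x+ax'+bx''=(1-2a-2b)x+2a\frac{x+x'}2+2b\frac{x+x''}2,
\]
we see that this element has norm at most $1-\frac{p-1}2\sqrt{ab}\,\|x'-x\|\|x''-x\|$. So \eqref{R} holds for small $c$, and by Theorem \ref{T:Four} the algebra $\fW$ belongs to every $\cV_d$.

For the last claim we adapt the argument that Varopoulos \cite{V72} used for weighted $\ell^1$ algebras. Hilbert space operators $x_i$ satisfy
\[
\Big\|\sum_{i,j}S_{ij}x_ix_j\Big\|\leq\|S\|\sum_i\|x_i\|^2
\]
for every scalar matrix $S$, as one sees by factoring the sum into a row, $S$ and a column. If $\fW$ were isomorphic to an operator algebra, the same would hold in $\fW$ up to a constant. Let $N$ be a power of $2$ and let $\rho_0,\ldots,\rho_{2N-1}\in\{\pm1\}$ be the Rudin-Shapiro signs \cite{R59}, so that $|\sum_k\rho_kz^k|\leq2\sqrt N$ on the unit circle. The Hankel matrix $S=[\rho_{i+j}]_{i,j=0}^{N-1}$ then has norm at most $2\sqrt N$. Take $x_i=z^i$. The right hand side is at most $2N^{1/2}N^{3/2}=2N^2$. On the left, the coefficient of $z^k$ is $\pm(k+1)$ for $k<N$, so the norm is at least $c_0N^{1+1/4+7/8}=c_0N^{17/8}$. For large $N$ this is a contradiction.
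\end{proof}

\section{Conclusion}

The description of positive real odd functions by a convex invertible cone does not extend to arbitrarily many variables, whatever positive real operations of bounded arity are added. For each $d\geq2$, the function $F_h$ of $d+1$ variables lies beyond all superpositions of functions of $d$ variables, and Lyapunov inequalities cannot detect this. For Banach algebras, the von Neumann inequalities in $d\geq2$ variables are pairwise inequivalent for a fixed norm. Up to a change of norm they stabilize exactly at $d=4$, at a class that is described by the single condition \eqref{R} and is strictly larger than the class of algebras isomorphic to operator algebras. We have not compared \vN{1} with \vN{2}. Also, our example in $\cV_3\setminus\cV_4$ is not commutative, and we do not know whether a commutative one exists.

\end{document}
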